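# Leveling Beyond the DC Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recovering the missing DC coefficients of a block-transformed image by minimizing its total variation is the dual of a minimum cost flow problem. We ask which further coefficients may be missing before this structure is lost. Let the block size be a power of two, let the same set $S$ of frequencies, including DC, be missing in every block, and allow weights on pairs of neighboring pixels. We prove a dichotomy. If $S$ is cut out by a rectangular or centered lattice, then recovery is still a flow problem; there are 25 such sets for $8\times8$ blocks. For every other $S$, recovery encodes general linear programming. A second dichotomy, between flow problems and NP-hard problems, holds when the pixel values must be integers. Our hard instances use weights 0 and 1 and a polynomially bounded brightness range. For $8\times8$ blocks, no weights are needed for the 60 hard sets with one AC coefficient, nor for the integer problem with the first 15 coefficients missing.

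## 1 Introduction

We study the restoration of an image from an incomplete set of transform coefficients. Formats such as JPEG cut an image into $N\times N$ blocks and store each block by its Discrete Cosine Transform (DCT). One of the $N^2$ stored numbers, the DC coefficient, determines the mean brightness of the block. The others are the AC coefficients. Selective encryption hides a fixed set of these frequencies in every block, and so does the loss of a layer in progressive transmission.

Neighboring pixels of a natural image tend to be similar. One therefore chooses the missing coefficients so as to minimize the sum of the absolute differences between neighbors. This is a linear program. If only the DC coefficients are missing, each block can merely move up or down, and the program is the dual of a network flow problem. Once AC coefficients are missing, blocks can also tilt and bend. It is then unclear whether a flow formulation is only harder to find or does not exist.

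**1.1 Related Work.** Uehara *et al.* [16] showed that DC coefficients can be estimated from the AC coefficients. Li *et al.* [9] gave the linear program for an arbitrary missing set and tested it with up to 15 missing coefficients per block. They left open whether it becomes NP-hard when pixel values must be integers. Cornelsen, Karrenbauer, and Li [4] recast the DC case as the *grid-leveling problem* and solved it as a min-cost flow problem in $O(n^{3/2})$ time for $n$ blocks. With the flow algorithm of Chen *et al.* [3], the time drops to $n^{1+o(1)}$ for polynomially bounded integer data. To our knowledge, missing AC coefficients have been treated only by general solvers and heuristics, without lower bounds; see the overview in [11].

Other special linear programs are known to be as hard as general ones, for example two-commodity flow [7, 5] and the relaxation of the min-sum labeling problem [14]. Like those reductions, ours assembles a linear program from elementary additions. It also adapts two classical devices of planar reductions: a crossing made of three sums [12], and the replacement of a variable by a cycle [10]. Our use of gap label cover is the standard one from promise constraint satisfaction [2]. For the Fourier transform, the fact that few exact coefficients determine an integer image is exploited in [8].

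**1.2 Our contribution.** We fix a power of two $N$ and classify all missing sets $S$ that contain the DC coefficient. The objective may carry non-negative weights, which become capacities in the flow formulation.

If $S$ is a *lattice set*, as defined in Sect. 2, then recovery is the dual of a min-cost flow problem of linear size. For polynomially bounded integer data, it can be solved in $n^{1+o(1)}$ time and lies in RNC. For $N=8$, this covers 25 of the $2^{63}$ sets.

For every other $S$, the feasibility of an $r\times s$ system of inequalities over the unit cube, with coefficients in $\{-1,0,1\}$, reduces to recovery on $O(rs)$ blocks with weights 0 and 1. Thus recovery is P-hard. An exact $n^{1+o(1)}$ algorithm for any one of these sets would decide such dense systems in time almost linear in the size of the matrix. By comparison, solving square dense linear programs to high accuracy currently takes matrix multiplication time [17]. The main step is to show, uniformly in $S$, that one block can impose a linear relation on three of its neighbors.

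For integer pixel values, we show that only a certain subset $S^\circ\subseteq S$ matters. The problem is a flow problem if $S^\circ$ is a lattice set. Otherwise it is NP-hard with weights 0 and 1.

In two cases we remove the weights. For $N\ge8$ and a single missing AC coefficient, the first dichotomy holds for the unweighted program. For $N=8$ and the first 15 coefficients in zigzag order missing, the unweighted integer problem is NP-hard, which answers the question of Li *et al.* In all our results the known coefficients are exact, and the brightness range is part of the input.

Sect. 2 defines the problem, and Sect. 3 treats lattice sets. The reduction from linear programming is in Sect. 4. Integer pixel values are the subject of Sect. 5.

## 2 The $S$-Recovery Problem

The pixel $(i,j)$ of a block lies in column $i$, counted from the left, and row $j$, counted from the top. For a power of two $a$, the cosine vectors of length $a$ are

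$$c_k(i)=\cos\frac{(2i+1)k\pi}{2a},\qquad 0\le i,k<a.$$

The length will be clear from the context. Fix $N=2^m$ and $S\subseteq\{0,\dots,N-1\}^2$ with $(0,0)\in S$. Let $V_S$ be the span of the $N\times N$ arrays $c_k(i)c_\ell(j)$ with $(k,\ell)\in S$. It contains the constants, and it is mapped to itself by the horizontal and vertical reflections of the block.

An instance of *$S$-recovery* consists of an integer image $\hat x$ on a rectangular grid of $n$ blocks, integers $x_{\min},x_{\max}$, and an integer weight $\omega_{pq}\ge0$ for each pair of horizontally or vertically adjacent pixels. The task is

$$\begin{aligned}\text{min.}\quad&F(x)=\sum_{pq}\omega_{pq}|x_p-x_q|\\ \text{s.t.}\quad&\delta:=x-\hat x\text{ lies in }V_S\text{ on every block},\\&x_{\min}\le x_p\le x_{\max}\text{ for all }p.\end{aligned}\tag{2.1}$$

The image $\hat x$ only serves to specify the known coefficients. With unit weights, this is the program of [9], without separate bounds on the coefficients. All hidden constants below may depend on $N$.

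LEMMA 2.1. *The cosine vectors of length $a$ have the following properties.*

1. *No entry of $c_k$ is zero.*
2. *We have $c_k(a-1-i)=(-1)^kc_k(i)$. For odd $k$, the entries of $c_k$ are distinct.*
3. *They are orthogonal eigenvectors of the map $T$ given by $(Tu)(i)=u(i-1)+u(i+1)$, where $u(-1):=u(0)$ and $u(a):=u(a-1)$.*
4. *Any $d$ of them are linearly independent on the first $d$ positions.*

*Proof.* A zero entry requires $(2i+1)k\equiv a\pmod{2a}$, which is impossible for a power of two $a>k$. The reflection formula is immediate. For odd $k$, the equality $c_k(i)=c_k(i')$ gives $2i+1\equiv\pm(2i'+1)\pmod{4a}$, so $i=i'$.

The map $T$ is symmetric, and $Tc_k=\theta_kc_k$ for the distinct numbers $\theta_k=2\cos(k\pi/a)$. By this recurrence, $c_k(i)/c_k(0)$ is the value at $\theta_k$ of a monic polynomial of degree $i$ that does not depend on $k$. The last claim thus follows from the Vandermonde determinant. ∎

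Let $a$ and $b$ be the smallest powers of two for which

$$S'=\{(ka/N,\ \ell b/N):(k,\ell)\in S\}$$

consists of integer pairs. If $a>1$, some pair in $S'$ has an odd first entry. If $b>1$, some pair has an odd second entry. We call the pixels with $i<a$ and $j<b$ the *window*.

Every $\delta\in V_S$ is obtained from its restriction to the window by repeated reflection in the sides of the window. These restrictions form the span of the $a\times b$ arrays $c_k(i)c_\ell(j)$ with $(k,\ell)\in S'$.

We call $S$ a *lattice set* if either

- $S'=\{0,\dots,a-1\}\times\{0,\dots,b-1\}$, or
- $a,b\ge2$ and $S'$ consists of the pairs in this rectangle with $k+\ell$ even.

There are $(m+1)^2+m^2$ lattice sets. Examples for $N=8$ are $\{(0,0),(4,4)\}$, the set of all $(k,0)$, and the 32 frequencies with $k+\ell$ even.

## 3 Transformation to a Flow Problem

For a lattice set, a block falls apart into pieces that move up and down independently. The transformation of [4] then applies to these pieces.

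THEOREM 3.1. *If $S$ is a lattice set, then $S$-recovery is the dual of a min-cost flow problem with $O(n)$ edges, and every feasible instance has an integer optimum. For polynomially bounded data, it can be solved in randomized $n^{1+o(1)}$ time, and also in RNC.*

*Proof.* For the first kind of lattice set, $\delta$ is arbitrary on the window. For the second kind, Lemma 2.1(2) shows that it is an arbitrary array invariant under the half-turn of the window. In both cases the pixels of a block are partitioned into classes such that $V_S$ consists of all arrays that are constant on each class.

For each class $C$ of each block, the range constraints confine the value of $\delta$ to an interval with integer ends. If one of these intervals is empty, the instance is infeasible. Otherwise a shift gives a variable $h(C)$ with $0\le h(C)\le u(C)$. A pair of pixels within one class contributes a constant to $F$. Any other pair contributes $\omega|h(C)-h(C')-d|$ with an integer $d$.

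For each such term, introduce an edge from $C$ to $C'$ of cost $d$ and a reverse edge of cost $-d$, both of capacity $\omega$. Add an apex, with an uncapacitated edge of cost $u(C)$ from each $C$ and one of cost 0 to each $C$. By linear programming duality, as in [4, Lemma 4.1], valid node potentials $\pi$ of a min-cost circulation give the optimum $h(C)=\pi(\text{apex})-\pi(C)$. Shortest-path distances in the residual network are such potentials, and they are integers.

With polynomially bounded integer data, min-cost flows and shortest paths can be computed in almost linear time [3] and in RNC [13]. ∎

## 4 Encoding Linear Programs

We reduce from the system

$$A\xi\le D\beta,\qquad \xi\in[0,D]^s,\tag{4.1}$$

where $A\in\{-1,0,1\}^{r\times s}$ and $\beta\in\mathbb Z^r$. We may assume $|\beta_i|\le s+1$. The positive integer $D$ is only a scale, which we need in Sect. 5. Feasibility of (4.1) is P-hard by the usual encoding of Boolean circuits [6]. Any rational system of linear inequalities can be put in this form in polynomial time, by scaling it and building its coefficients through repeated doubling and halving.

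We say that $S$-recovery *simulates linear programs* if, for each fixed $D$, the system (4.1) can be transformed in $O(rs)$ time and logarithmic space into a number $F_0$ and an instance with $O(rs)$ blocks and range $O(sD)$, such that:

- **(a)** In every feasible image with $F(x)\le F_0$, the values of $s$ designated pixels solve (4.1).
- **(b)** Every solution $\xi$ of (4.1) yields a feasible image with $F(x)=F_0$.
- **(c)** If $V_S$ has a rational basis, then for some $D$ depending only on $S$, the image in (b) is integer whenever $\xi\in\{0,D\}^s$.

THEOREM 4.1. *If $S$ is not a lattice set, then $S$-recovery with weights in $\{0,1\}$ simulates linear programs. In particular, it is P-hard for polynomially bounded data.*

The proof occupies Sects. 4.1–4.3. After transposing the image if necessary, we assume there that $a\ge b$.

**4.1 Finding a Junction.** Variables will be represented by regions of constant brightness. We need a block that relates three of them. If $S=\{(0,0),(1,0)\}$ and $N=8$, this is easy: the second pixel of the top row is a fixed convex combination of the two top corners. In general, the linear dependencies may lie deep inside the block. They must then be connected to its sides without creating further dependencies.

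A *junction* consists of a set $X$ of pixels in the window, a non-zero vector $z\in\mathbb R^X$ with $V_S|_X=z^\perp$, and three disjoint grid paths $P_1,P_2,P_3$ in $X$. Each $P_t$ starts at a pixel $p_t$ of the support of $z$ and contains no other pixel of the support. The path $P_1$ ends in column 0, the path $P_2$ ends in row 0, and $P_3$ ends at $(a-1,0)$. A path may be a single pixel. Since $V_S$ contains the constants, the entries of $z$ sum to zero.

LEMMA 4.1. *Let $V_S|_X=z^\perp$. Suppose that $X$ contains the top row of the window and, with every pixel, all pixels above it. Then $X$ and $z$ belong to a junction in each of the following cases.*

1. *The support of $z$ meets at least three columns.*
2. *It meets exactly two columns, the left one in at least two pixels, and $X$ contains all pixels to the left of the lowest of these.*

*Proof.* In the first case, choose the leftmost, an intermediate, and the rightmost column of the support. In each, go up from the highest support pixel to row 0. Continue the first path to the left and the third to the right.

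In the second case, obtain $P_2$ and $P_3$ in the same way from the left and the right column. Let $P_1$ run to the left from the lowest support pixel of the left column. ∎

LEMMA 4.2. *If $S$ is not a lattice set, then it has a junction.*

*Proof.* We work in the window. For $0\le k<a$, let $W_k$ be the span of the vectors $c_\ell$ with $(k,\ell)\in S'$. The elements of $V_S$ are

$$\delta(i,j)=\sum_kc_k(i)u_k(j),\qquad u_k\in W_k.$$

Let $h=\min_k\dim W_k$. We have $h<b$, since $S'$ is not the full rectangle. By Lemma 2.1(4), the first $\dim W_k$ entries of $u_k$ are arbitrary and determine the rest. In particular, the first $h$ rows of $\delta$ are arbitrary.

*Case 1: $h=0$.* The top row ranges over the span of $d<a$ cosine vectors, one of which has an odd index. Let $X$ consist of the first $d$ pixels of that row and the pixel $(a-1,0)$. By Lemma 2.1(4), $V_S|_X$ is a hyperplane $z^\perp$. The entries of $z$ sum to zero, and the vector of odd index has distinct entries. Hence the support of $z$ has at least three pixels. It includes $(a-1,0)$, because the other pixels of $X$ are independent. Let $P_3$ be this pixel, let $P_1$ run to the left from the leftmost support pixel, and let $P_2$ be any other support pixel.

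*Case 2: $h\ge1$ and $\dim W_k>h$ for some $k$.* Start with the first $h$ rows and add the pixels of row $h$ from left to right. Stop at the first set $X$ with $V_S|_X\ne\mathbb R^X$. This happens because one of the spaces has dimension only $h$. Then $V_S|_X=z^\perp$ for some $z\ne0$.

For a $k$ with $\dim W_k>h$, the entries $u_k(0),\dots,u_k(h)$ are arbitrary. So every row of $z$, padded with zeros, is orthogonal to $c_k$. By Lemma 2.1(1), every non-zero row of $z$ has at least two non-zero entries. Any single row of $\delta$ is arbitrary, because each $W_k$ contains a cosine vector. Thus $z$ has at least two non-zero rows. If its support meets only two columns, it therefore meets each of them at least twice. Lemma 4.1 applies.

*Case 3: $\dim W_k=h\ge1$ for all $k$.* Here $a\ge b\ge2$. Row $h$ is determined by the earlier rows:

$$\delta(\cdot,h)=\sum_{j<h}M_j\,\delta(\cdot,j),\tag{4.2}$$

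where each $a\times a$ matrix $M_j$ is diagonal in the cosine basis. So $M_j$ is symmetric and commutes with $T$. Let $X_i$ consist of the first $h$ rows and the pixel $(i,h)$. Then $V_S|_{X_i}$ is the hyperplane given by entry $i$ of (4.2). If row $i$ of some $M_j$ has two non-zero entries off the diagonal, Lemma 4.1(1) applies to $X_i$.

Assume that this never happens, and let $e_0,\dots,e_{a-1}$ be the unit vectors. Then $M_je_0=f_je_0+g_je_p$ for some $p\ge1$. If $g_j\ne0$ and $p<a-1$, the identity $e_1=Te_0-e_0$ gives

$$M_je_1=f_je_1+g_j(e_{p-1}-e_p+e_{p+1}),$$

contrary to the assumption. Hence $M_je_0=(f_jI+g_jJ)e_0$, where $J$ reverses a vector. Both matrices are diagonal in the cosine basis, in which $e_0$ has no zero coordinate. So they are equal, and (4.2) becomes

$$\delta(i,h)=\sum_{j<h}\bigl(f_j\,\delta(i,j)+g_j\,\delta(a-1-i,j)\bigr),\qquad\sum_{j<h}(f_j+g_j)=1.$$

If the vectors $f$ and $g$ are both non-zero, Lemma 4.1(2) applies to $X_0$. If $f=0$ and $g$ has at least two non-zero entries, it applies to $X_{a-1}$.

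Suppose that $g=0$. Some odd $\ell$ occurs in $S'$, so no two rows agree for all $\delta$. Hence $f$ has at least two non-zero entries. Let $j_1<j_2$ be the first two of their positions, and use $X_0$. Take $P_1=\{(0,h)\}$, and let $P_2$ go up from $(0,j_1)$. Let $P_3$ go right from $(0,j_2)$ to column $a-1$ and then up.

The remaining possibility is that $\delta(i,h)=\delta(a-1-i,j)$ for a single $j<h$. Then

$$c_\ell(h)=(-1)^kc_\ell(j)\qquad\text{for all }(k,\ell)\in S'.$$

Take a pair with odd $\ell$. By Lemma 2.1(2), its $k$ is odd and $h=b-1-j$, so $h\ge b/2$. The same identity now shows that $k+\ell$ is even for all pairs in $S'$. As each $W_k$ has dimension $h\ge b/2$, all pairs of even sum belong to $S'$. Thus $S$ is a lattice set, a contradiction. ∎

**4.2 A Planar Normal Form.** Fix non-zero reals $\lambda_1,\lambda_2,\lambda_3$, and write $\rho(u,v,w)=\lambda_1u+\lambda_2v+\lambda_3w$. A *negative gate* is a constraint $\rho(u,v,w)\le0$ on three distinct variables, and a *positive gate* is a constraint $\rho(u,v,w)\ge0$. A *bound* is a constraint $w\le\gamma$ or $w\ge\gamma$.

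A *layout* of a system of gates and bounds assigns one block of a grid to each constraint and a connected set of blocks, its *wire*, to each variable. These sets are disjoint. A constraint block shares exactly one side with the wire of each of its variables, and there are no other adjacencies between the sets. All other blocks are *empty*, including those on the border of the grid.

We also impose a convention. All negative gates meet their first, second, and third wire on three prescribed sides, and positive gates use the left-right mirror image of this prescription. Negative gates have (even, even) block coordinates and positive gates have (odd, even) block coordinates. A bound has its wire on the left.

LEMMA 4.3. *From (4.1) one can compute, in $O(rs)$ time and logarithmic space, a system of gates and bounds with a layout on $O(rs)$ blocks and the following properties.*

1. *In every solution, $s$ designated variables solve (4.1).*
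2. *Every solution $\xi$ of (4.1) extends to a solution in which all gates hold with equality. Each variable is then a linear form in $\xi$ with coefficients from a finite subset of $\mathbb Q(\lambda_1,\lambda_2,\lambda_3)$ that depends only on $\lambda$.*
3. *The constants $\gamma$ are multiples of $D$ of absolute value $O(sD)$.*

*Proof.* Introduce partial sums $\sigma_{i0}=0$ and $\sigma_{ij}=\sigma_{i,j-1}+A_{ij}\xi_j$, with the bounds $\sigma_{is}\le D\beta_i$ and $0\le\xi_j\le D$. Each occurrence of 0 is a new variable fixed by two bounds. After rearranging, each step has the form $u+v=w$. With three new variables, this is equivalent to

$$\rho(v,0,t_1)=\rho(0,t_2,t_1)=\rho(u,t_2,t_3)=\rho(w,0,t_3)=0.$$

Indeed, the first two equations give $\lambda_2t_2=\lambda_1v$, and the last two give $\lambda_1u+\lambda_2t_2=\lambda_1w$. Replace each equation by two gates.

Draw the system in an $r\times s$ array of cells, with step $(i,j)$ in cell $(i,j)$. Give each constraint short, uncrossed stubs in the cyclic order required by the convention. Draw each variable as a directed simple closed curve through the ends of its stubs. The curve of $\xi_j$ runs along column $j$, and every other curve stays within two adjacent cells. We may take the curves in general position, with $O(1)$ crossings per cell.

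Cut the curves at all crossings and make each arc a variable. At a crossing, call the two arcs of one curve $u,u'$ and those of the other $v,v'$. Choose the names so that $u$ is the incoming arc exactly if $\lambda_1>0$, and $v$ is the incoming arc exactly if $\lambda_2>0$. Put a new variable $t$ at the center, and add one of the two triples

$$\rho(u,v,t)\le0,\qquad\rho(u',v,t)\ge0,\qquad\rho(u,v',t)\ge0,$$

$$\rho(u',v',t)\ge0,\qquad\rho(u,v',t)\le0,\qquad\rho(u',v,t)\le0.$$

Each gate is drawn in the quadrant between its two arcs, so the drawing is planar. Gates in adjacent quadrants see their variables in opposite cyclic orders. Hence one of the two triples agrees with the convention, and we choose that one.

Either triple implies $\lambda_1(u'-u)\ge0$ and $\lambda_2(v'-v)\ge0$. The values are thus non-decreasing along every closed curve, so all arcs of a curve are equal. Conversely, if $u=u'$ and $v=v'$, then $t=-(\lambda_1u+\lambda_2v)/\lambda_3$ makes all three gates tight. This proves the three properties.

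Apart from the constants $\gamma$, the drawing can be made from finitely many kinds of cells with matching boundaries. Drawing each kind once on a sufficiently fine grid of even side length gives the layout. ∎

**4.3 From Layouts to Images.** We now use the junction to realize the gates and bounds.

*Proof of Theorem 4.1.* Take a junction and put $\lambda_t=z(p_t)$. Let $q_1$ and $q_2$ be the ends of $P_1$ and $P_2$, which lie on the left and top sides of the block. If $a=N$, let $q_3$ be the end of $P_3$, on the right side. Otherwise $b\le a<N$, so the first and last rows of every $\delta\in V_S$ agree. In that case let $q_3=(a-1,N-1)$, which lies on the bottom side and outside the window. Apply Lemma 4.3 with these three sides.

The range is $[-R,R]$, with $R$ chosen below. To *tie* two adjacent pixels means to give their pair weight 1. All other weights are 0, all values of $\hat x$ not specified below are 0, and $F_0=0$.

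- *Wires.* Tie all adjacent pixels within a wire.
- *Negative gates.* Tie consecutive pixels of each $P_t$, and tie $q_t$ to its neighbor in the $t$-th wire. For each support pixel $p\notin\{p_1,p_2,p_3\}$, put $\hat x_p=-R\operatorname{sign}z(p)$.
- *Positive gates.* Use the left-right mirror image of a negative gate, with $\hat x$ negated.
- *Bounds.* Write the bound as $\varepsilon\lambda_1(w-\gamma)\le0$ with $\varepsilon=\pm1$. Tie consecutive pixels of $P_1$, and tie $q_1$ to the wire. Put $\hat x=\gamma$ on $P_1$, and $\hat x_p=-\varepsilon R\operatorname{sign}z(p)$ for each support pixel $p\ne p_1$.

Suppose that $x$ is feasible and $F(x)=0$. Then every wire is constant. In a negative gate, $\delta(p_t)$ equals the value $w_t$ of the $t$-th wire. The range constraints give $z(p)\delta(p)\ge0$ for the other support pixels. Since $\delta|_X$ is orthogonal to $z$, we get $\rho(w_1,w_2,w_3)\le0$. Positive gates are symmetric. In a bound block, $\delta(p_1)=w-\gamma$, and the same argument gives the bound. This proves (a).

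For (b), take the solution from Lemma 4.3(2) and give each wire its value. Fix a linear map that extends vectors of $z^\perp$ to elements of $V_S$. In a gate, apply it to the vector that is $w_t$ on $P_t$ and 0 elsewhere on $X$, mirrored for a positive gate. In a bound block, apply it to the vector that is $w-\gamma$ on $P_1$, $-\lambda_1(w-\gamma)/\lambda_2$ at $p_2$, and 0 elsewhere. In empty blocks put $\delta=0$.

All ties hold. A pixel with $\hat x_p=\pm R$ stays in place or moves inward. All constants $\gamma$ and all entries of $\delta$ are $O(sD)$, uniformly in $\xi$ and independently of $R$. Hence $x$ is feasible for a suitable integer $R=O(sD)$.

If $V_S$ has a rational basis, then $z$ and the extension map can be chosen rational. Only finitely many denominators then occur, so (c) holds for a suitably divisible $D$. ∎

**4.4 Dealing with Unit Weights.** Weight 0 was used to ignore pairs of pixels. When all arrays of $V_S$ share a symmetry, we can instead make the contributions of these pairs cancel. We use the *flip* $(i,j)\mapsto(i,N-1-j)$ and the *half-turn* $(i,j)\mapsto(N-1-i,N-1-j)$. A pixel is *inner* if it lies on no side of its block.

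LEMMA 4.4. *Let $N\ge8$, and let $\tau$ be the flip or the half-turn. Suppose that every $\delta\in V_S$ satisfies $\delta\circ\tau=\delta$ and is determined by its inner pixels. Let $q_1,q_2,q_3$ be non-corner pixels on the left, right, and top sides, and let $Z$ be empty or a single inner pixel. Suppose that*

$$\{(\delta(q_1),\delta(q_2),\delta(q_3)):\delta\in V_S,\ \delta|_Z=0\}=\lambda^\perp$$

*for a vector $\lambda$ without zero entries. If $\tau$ is the half-turn, suppose also that $Z=\emptyset$ and $\lambda_1\lambda_2>0$. Then $S$-recovery with unit weights simulates linear programs.*

*Proof.* The pixels $q_t$ lie in different orbits of $\tau$. Choose signs $\chi(p)=\pm1$ on a block with $\chi\circ\tau=-\chi$ and $\chi(q_t)=\operatorname{sign}\lambda_t$. We also require both signs to occur among the non-corner pixels of each side. This is possible because each side has at least six such pixels, of which at most two have prescribed signs.

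Use this pattern on the blocks with (even, even) coordinates. Extend it to the image by reflecting and negating it across every block boundary. It remains antisymmetric under $\tau$ on each block, and adjacent pixels in different blocks have opposite signs.

Take the layout of Lemma 4.3 for the sides left, right, and top. The range is $[-R,R]$ with $R=N^2L$, where the integer $L$ is chosen below. Let $\kappa=0$ for the flip and $\kappa=-L\operatorname{sign}\lambda_1$ for the half-turn.

- *Wires.* Put $\hat x=0$.
- *Empty blocks.* Put $\hat x=R\chi$.
- *Bounds.* Put $\hat x=R\chi$, except that one non-corner pixel facing the wire gets the value $\gamma$. Choose it with $\chi=1$ for an upper bound and with $\chi=-1$ for a lower bound.
- *Negative gates.* Put $\hat x(q_t)=0$ and $\hat x(\tau q_t)=2\kappa$, and put $\hat x=R\chi$ on $Z\cup\tau Z$. Number the remaining orbits of $\tau$ by $3,4,\dots$, and put $\hat x=\kappa+\nu L\chi$ on orbit number $\nu$.
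- *Positive gates.* Use the left-right mirror image of a negative gate, negated.

Let $x$ be feasible. If $\hat x$ takes the values $R$ and $-R$ at $p$ and $\tau p$, then $\delta(p)=\delta(\tau p)=0$. So $\delta$ vanishes on empty blocks, on bound blocks, and on the copy of $Z$ in each gate.

On a wire or gate block, $\hat x+\hat x\circ\tau$ is constant. For a pair $pq$ within such a block, write $d=\hat x_p-\hat x_q$ and $\Delta=\delta_p-\delta_q$. If $\tau$ maps the pair to itself, then $\Delta=0$. Otherwise the pair and its image together contribute

$$|d+\Delta|+|-d+\Delta|=2\max\{|d|,|\Delta|\}.$$

A pair across a block boundary, named so that $\chi(p)=1$, contributes at least $x_p-x_q$. The sum of $\delta_p-\delta_q$ over all these pairs is zero. Indeed, each block with $\delta\ne0$ has four neighbors, and the terms $\chi\delta$ on its four sides cancel under $\tau$. Consequently

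$$F(x)\ge F_0:=\sum_{pq\text{ within}}|\hat x_p-\hat x_q|+\sum_{pq\text{ across}}(\hat x_p-\hat x_q),$$

with equality if and only if

$$|\Delta|\le|d|\ \text{ for all pairs within blocks},\qquad x_p\ge x_q\ \text{ for all pairs across}.\tag{4.3}$$

Suppose that (4.3) holds. Then each wire block is constant. Adjacent blocks of a wire agree, since both signs occur on their common side. The special pixel of a bound block enforces its bound. In a negative gate, $\lambda_t(\delta(q_t)-w_t)\ge0$ for each $t$. Summing gives $\rho(w_1,w_2,w_3)\le0$. Positive gates are symmetric, and (a) follows.

For (b), take the solution from Lemma 4.3(2). In each negative gate, use a fixed linear map to choose $\delta\in V_S$ with $\delta(q_t)=w_t$ and $\delta|_Z=0$. Mirror this choice for positive gates. Let $L=O(sD)$ be so large that all $|\gamma|$ and $|\delta_p|$ are at most $L/2$ for every $\xi\in[0,D]^s$. Then $x$ lies in the range.

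It remains to check (4.3). Within a gate, two adjacent pixels are either exchanged by $\tau$ or have $|d|\ge L$. Within all other blocks, $\Delta=0$. A pair across a boundary satisfies (4.3) if one of its pixels has the value $R\chi$, if it lies within a wire, or if it represents a bound.

This leaves the pairs between a gate and a wire. Equality holds at the pixels $q_t$ and, for the flip, also at $\tau q_1$ and $\tau q_2$. The pixel $\tau q_3$ faces an empty block. Every other gate pixel facing a wire has $\chi\hat x\ge2L$, which suffices. For $\tau q_1$ and $\tau q_2$ under the half-turn, this uses $\lambda_1\lambda_2>0$. Property (c) follows as in Theorem 4.1. ∎

The lattice sets of size two are those whose AC frequency is $(N/2,0)$, $(0,N/2)$, or $(N/2,N/2)$. All other sets of size two are hard without weights.

THEOREM 4.2. *Let $N\ge8$ and $S=\{(0,0),(k,\ell)\}$ with $(k,\ell)\notin\{0,N/2\}^2$. Then $S$-recovery with unit weights simulates linear programs.*

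*Proof.* The array $B(i,j)=c_k(i)c_\ell(j)$ is not constant on the inner pixels, so they determine $\delta$. We apply Lemma 4.4 with $Z=\emptyset$. If the values $B_t=B(q_t)$ are distinct, then

$$\lambda=(B_2-B_3,\ B_3-B_1,\ B_1-B_2)$$

has the required property. Moreover, $\lambda_1\lambda_2>0$ if $B_3$ lies between $B_1$ and $B_2$. Up to transposition, there are three cases.

If $k$ is odd and $\ell$ is even, use the flip with $q_1=(0,1)$ and $q_2=(N-1,1)$. Then $B_2=-B_1\ne0$. The entries of $B$ in the top row are distinct, so a suitable $q_3$ exists.

If both are even, we may assume $\ell\notin\{0,N/2\}$. Then $b\ge4$, so $c_\ell(1),c_\ell(2),c_\ell(3)$ are distinct by Lemma 2.1(2) for length $b$. Use the flip and $q_3=(1,0)$. Choose $q_1$ and $q_2$ in two different rows among $1,2,3$ that avoid the value $B_3$.

If both are odd, use the half-turn. Let $\alpha_k$ be the minimum of $|c_k(i)/c_k(0)|$ over $0<i<N-1$. We may assume $\alpha_k\le\alpha_\ell$. Lemma 2.1(2) gives $|c_\ell(1)|\ne|c_\ell(2)|$, so $|c_\ell(j)/c_\ell(0)|>\alpha_k$ for some $j\in\{1,2\}$. Put $q_1=(0,j)$, $q_2=(N-1,j)$, and $q_3=(i,0)$, where $i$ attains $\alpha_k$. Then $B_2=-B_1$ and $|B_3|<|B_1|$. ∎

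## 5 Integer Pixel Values

In *integer $S$-recovery*, we add to (2.1) the condition that all pixel values are integers. Since the cosines are mostly irrational, this can remove entire directions from $V_S$.

Let $\langle t\rangle$ denote the distance from an integer $t$ to the nearest multiple of $2N$. The *conjugates* of $(k,\ell)$ are the pairs $(\langle gk\rangle,\langle g\ell\rangle)$ with $g$ odd. Let $S^\circ$ consist of those frequencies all of whose conjugates lie in $S$.

LEMMA 5.1. *The rational arrays in $V_S$ span $V_{S^\circ}$.*

*Proof.* Let $\zeta$ be a primitive $4N$-th root of unity. The automorphisms of $\mathbb Q(\zeta)$ are the maps $\zeta\mapsto\zeta^g$ with $g$ odd. Applied to each entry, such a map sends $c_k$ to $\pm c_{\langle gk\rangle}$. Hence a rational array that is orthogonal to the basis array of some frequency is orthogonal to those of all its conjugates. The rational arrays in $V_S$ therefore lie in $V_{S^\circ}$.

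Conversely, all automorphisms fix the matrix of the orthogonal projection onto $V_{S^\circ}$. So this matrix is rational, and its columns span $V_{S^\circ}$. ∎

An instance of *label cover* is a bipartite graph with a label set $Y$ and a map $\pi_{vw}:Y\to Y$ for each edge $vw$. A labeling of the vertices satisfies $vw$ if $\pi_{vw}$ maps the label of $v$ to that of $w$. For every $\varepsilon>0$, there is a fixed $Y$ for which it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most an $\varepsilon$-fraction can [1, 15].

THEOREM 5.1. *If $S^\circ$ is a lattice set, then integer $S$-recovery reduces to a min-cost flow problem with $O(n)$ edges. Otherwise it is NP-hard, even with weights in $\{0,1\}$ and a polynomially bounded range. For $N=8$ and $S^\circ=\{(0,0),(4,0),(0,4)\}$, the hardness holds with unit weights.*

*Proof.* By Lemma 5.1, the integer solutions for $S$ and $S^\circ$ are the same. The first claim thus follows from Theorem 3.1.

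Otherwise $S^\circ$-recovery simulates linear programs by Theorem 4.1, and $V_{S^\circ}$ has a rational basis. Take $D$ from property (c), and consider label cover with $\varepsilon<1/D$. The constraints

$$0\le\xi_{v,y}\le D,\qquad\sum_y\xi_{v,y}=D,\qquad\xi_{w,y'}=\sum_{y:\,\pi_{vw}(y)=y'}\xi_{v,y},$$

taken over all vertices, labels, and edges, form a system of type (4.1). A labeling that satisfies all edges gives a solution with entries in $\{0,D\}$, and hence an integer image of cost $F_0$.

Conversely, an integer image of cost at most $F_0$ gives an integer solution $\xi$. Label each vertex $v$ independently, choosing $y$ with probability $\xi_{v,y}/D$. An edge $vw$ is satisfied with probability

$$\sum_{y'}(\xi_{w,y'}/D)^2\ge1/D>\varepsilon.$$

Thus the optimum cost distinguishes the two kinds of instances.

For the last claim, the arrays in $V_{S^\circ}$ are invariant under the flip and determined by their inner pixels. Their values at $(0,1)$, $(7,3)$, $(1,0)$, $(1,1)$ are subject to exactly one relation,

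$$\delta(0,1)-\delta(7,3)+\delta(1,0)=\delta(1,1).$$

So Lemma 4.4 applies with $Z=\{(1,1)\}$ and $\lambda=(1,-1,1)$, and it can replace Theorem 4.1 in the argument above. ∎

We finally apply the results to $N=8$ and the set $S$ of the first $U$ frequencies in the zigzag order of JPEG. This order runs through the diagonals $k+\ell=0,1,2,\dots$ in turn. The set $S$ is a lattice set only for $U=1$ and $U=64$.

Every frequency outside $\{0,4\}^2$ has a conjugate with an entry 6 or 7. For $U\le21$, we therefore have $S^\circ=S\cap\{0,4\}^2$. This is a lattice set for $U\le14$, and it equals $\{(0,0),(4,0),(0,4)\}$ for $15\le U\le21$. For larger $U$, a lattice set $S^\circ$ would have to contain $(4,4)$. Then $S$ would contain all frequencies with $k+\ell\le7$. So $S^\circ$ would contain $(1,0)$ and $(0,1)$, which forces $U=64$.

We obtain the following table. A star means that hardness holds with unit weights; the other hardness entries use weights 0 and 1.

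| $U$ | real pixel values | integer pixel values |
|---|---|---|
| 1 | flow | flow |
| 2 | P-hard\* | flow |
| 3–14 | P-hard | flow |
| 15–21 | P-hard | NP-hard\* |
| 22–63 | P-hard | NP-hard |
| 64 | flow | flow |

For $2\le U\le14$, the integer problem is a flow problem although its linear relaxation is P-hard. This effect relies on the known coefficients being exact, so it gives no algorithm for quantized data.

We have not shown that unit weights suffice for every hard set, since the cancellation in Lemma 4.4 needs a symmetry common to all missing frequencies. The first open case in zigzag order is $U=3$ with real pixel values.
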